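\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\allowdisplaybreaks

\def\de{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\tod}{\stackrel{d}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\title{On the chi-squared limit of divergence-type test statistics\\ for discretely observed diffusions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the test of a simple hypothesis on a multidimensional ergodic diffusion sampled at high frequency. De Gregorio and Iacus showed that a family of statistics modelled on $\phi$-divergences has a chi-squared limit under the null hypothesis. We give a simpler proof of their theorem. The statistic is written exactly as a quadratic form in the normalized estimation error, and the matrix of this form is compared with an average of squared Gaussian scores. The statistic is never differentiated, and $\phi$ enters only through its behaviour at the point $1$.

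The original proof quotes the asymptotic normality of the estimators. We prove this too, in an appendix, so that only textbook results of probability theory are used.
\end{abstract}

\section{Introduction}

Diffusion models in finance and in the natural sciences are formulated in continuous time, but they must be checked against finitely many observations. Their transition densities are seldom available. Tests are therefore built on a Gaussian approximation of the likelihood, and much of the work in justifying them goes into controlling this approximation.

Consider the $d$-dimensional equation $\de X_t=b(\alpha,X_t)\de t+\sigma(\beta,X_t)\de W_t$, with unknown parameter $\theta=(\alpha,\beta)\in\mathbb R^p\times\mathbb R^q$. From the values of $X$ at the times $i\Delta_n$, $0\le i\le n$, one wishes to decide between
$$H_0:\theta=\theta_0\qquad\text{and}\qquad H_1:\theta\ne\theta_0 .$$

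The estimation theory for this model goes back to Yoshida (1992), Genon-Catalot and Jacod (1993) and Kessler (1997), among others. Kitagawa and Uchida (2014) and Kawai and Uchida (2020) studied tests of likelihood ratio, Wald and Rao type. For tests based on $\phi$-divergences in general parametric models, see Morales {\it et al.} (1997).

De Gregorio and Iacus (2011) proposed the statistics
$$T_{\phi,n}(\hat\theta_n,\theta_0)=2\sum_{i=1}^n\phi\left(\frac{p_i(\hat\theta_n)}{p_i(\theta_0)}\right),$$
where $p_i$ comes from the Gaussian approximation of the $i$th transition and $\hat\theta_n$ is an estimator. Their main result (Theorem 4.2 there) is that $T_{\phi,n}$ converges in law to $\chi^2_{p+q}$ under $H_0$. The closest later work is De Gregorio and Iacus (2019), where the same limit is obtained, for $d=1$, for the sum of the squared logarithms of such ratios.

The original proof, the only one we know for general $\phi$, expands $T_{\phi,n}$ to second order in $\theta$. The Hessian is split into three blocks, and two conditional moment conditions are checked for each block. This uses It\^o--Taylor expansions of the mixed moments of the increments up to order four, and a bound at order eight. The Taylor remainder is taken to be negligible without an estimate, and an estimate is not automatic, since nothing restricts the growth of $\phi''$.

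We replace these steps by two observations. First, $2\phi(e^t)=t^2\psi(t)$, where $\psi(t)\to1$ as $t\to0$. Thus one derivative of the log-ratios is enough to write $T_{\phi,n}$ as an exact quadratic form, and there is no remainder to estimate. Second, the matrix of this form is an average, so an error $o(1)$ in each term is harmless. We may therefore replace the increments of $X$ by Gaussian variables \emph{before} taking any expectation. What is left is the Fisher information of a normal law, and one law of large numbers treats all the blocks together.

Both devices are classical in other settings. Expanding a scalar function along a uniformly negligible array is Le Cam's method for log-likelihood ratios (see van der Vaart, 1998, proof of Theorem 7.2). It is also used for empirical $\phi$-divergences of independent data, for instance by Felipe {\it et al.} (2021). Freezing the diffusion coefficient over one step is standard for high-frequency data (Jacod and Protter, 2012). Our contribution is the short proof that results from combining them.

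Section \ref{sec:model} fixes the setting. Section \ref{sec:prel} introduces the estimators and the Gaussian variables. The theorem is proved in Section \ref{sec:main}, and Section \ref{sec:ext} records some by-products. The Appendix proves the known asymptotic normality of the estimators. A reader who accepts that result, as the original proof does, can omit it.

\section{Notation and assumptions}\label{sec:model}

Let $W$ be an $m$-dimensional Brownian motion and let $X$ solve
\begin{equation}\label{eq:sde}
\de X_t=b(\alpha,X_t)\de t+\sigma(\beta,X_t)\de W_t,\qquad X_0=x_0\in\mathbb R^d .
\end{equation}
The parameter $\theta=(\alpha,\beta)$ ranges over a compact set $\Theta=\Theta_p\times\Theta_q\subset\mathbb R^{p+q}$, and $\theta_0=(\alpha_0,\beta_0)$ is an interior point. The data are $X_i:=X_{t_i}$, $0\le i\le n$, where $t_i=i\Delta_n$, $\Delta_n\le 1$, $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. Probabilities are computed under $\theta_0$ unless we say otherwise. We use the following conventions.
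\begin{itemize}
\item A prime on a vector or matrix denotes transposition. We put $\Sigma=\sigma\sigma'$, $\Xi=\Sigma^{-1}$ and $f_i(\theta)=f(\theta,X_i)$.
\item $E_i$ is the conditional expectation given $(W_t)_{t\le t_i}$, and $\|\cdot\|_k$ is the $L^k$ norm.
\item $R_i$ stands for nonnegative random variables, which may depend on $n$ and change from line to line, such that $\sup_{n,i}\|R_i\|_k<\infty$ for every $k$. Since $\max_iR_i^4\le\sum_iR_i^4$,
\begin{equation}\label{eq:R}
\frac1n\sum_{i=1}^nR_i=O_P(1),\qquad \Big\|\max_{i\le n}R_i\Big\|_4=O(n^{1/4}).
\end{equation}
\item A function of $\theta\in\Theta$ and of a Euclidean variable $w$, or of $w$ alone, is \emph{regular} if for some $C$
$$|f(\theta,w)-f(\bar\theta,\bar w)|\le C(1+|w|+|\bar w|)^C\,(|\theta-\bar\theta|+|w-\bar w|).$$
Such a function has polynomial growth in $w$, uniformly in $\theta$. Sums and products of regular functions are regular, and so are $1/f$ and $\log f$ if $f$ is regular and $\inf f>0$.
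\end{itemize}

We work throughout under the conditions of De Gregorio and Iacus (2011):
\begin{itemize}
\item[$\mathcal A_1$.] $b(\alpha_0,\cdot)$ and $\sigma(\beta_0,\cdot)$ are Lipschitz;
\item[$\mathcal A_2$.] $\det\Sigma(\beta,x)$ is bounded away from zero;
\item[$\mathcal A_3$.] $X$ has an invariant law $\mu$, and $T^{-1}\int_0^Tf(X_t)\de t\toP\int f\,\de\mu$ as $T\to\infty$ for every $f\in L^1(\mu)$;
\item[$\mathcal A_4$.] $\theta_0$ is the only $\theta$ such that $b(\alpha,\cdot)=b(\alpha_0,\cdot)$ and $\Sigma(\beta,\cdot)=\Sigma(\beta_0,\cdot)$ $\mu$-almost everywhere;
\item[$\mathcal A_5$.] $\sup_t\|X_t\|_k<\infty$ for every $k$;
\item[$\mathcal A_6$.] $b$ and $\sigma$ are $C^5$ in $x$, and their $x$-derivatives have polynomial growth in $x$, uniformly in $\theta$;
\item[$\mathcal A_7$.] $b$, $\sigma$ and their $x$-derivatives of order at most two are $C^3$ in $\theta$, and the resulting derivatives have polynomial growth in $x$, uniformly in $\theta$.
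\end{itemize}
As usual, $\mathcal A_7$ is understood on a neighbourhood of $\Theta$. The original $\mathcal A_4$ is printed with $\sigma$. It has to be read with $\Sigma$, because the law of $X$ depends on $\sigma$ only through $\Sigma$. We use it only in the Appendix.

By $\mathcal A_2$, $\mathcal A_6$, $\mathcal A_7$ and Cramer's rule, the functions $b$, $\sigma$, $\Xi$, $\log\det\Sigma$ and their first two $\theta$-derivatives are regular. Moreover $\mu$ has moments of all orders: apply $\mathcal A_3$ to $\min(|x|^k,M)$, take expectations, use $\mathcal A_5$ and let $M\to\infty$.

\section{Preliminary results}\label{sec:prel}

The negative quasi-loglikelihood is $\mathbb H(\theta)=\sum_{i=1}^n\mathbb H_i(\theta)$, where
\begin{equation}\label{eq:H}
\mathbb H_i(\theta)=\frac12\Big\{\log\det\Sigma_{i-1}(\beta)+Y_i(\alpha)'\,\Xi_{i-1}(\beta)\,Y_i(\alpha)\Big\},\qquad
Y_i(\alpha)=\frac{X_i-X_{i-1}-\Delta_nb_{i-1}(\alpha)}{\sqrt{\Delta_n}} .
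\end{equation}
Two estimators $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ are of interest.
\begin{itemize}
\item The \emph{quasi-maximum likelihood estimator} minimizes $\mathbb H$ over $\Theta$.
\item For the \emph{Bayes type estimator}, fix $\alpha^*\in\Theta_p$ and bounded prior densities $\pi_1$ on $\Theta_q$ and $\pi_2$ on $\Theta_p$, continuous and positive at $\beta_0$ and $\alpha_0$. Then $\hat\beta_n$ is the mean of the density proportional to $e^{-\mathbb H(\alpha^*,\cdot)}\pi_1$, and $\hat\alpha_n$ is the mean of the density proportional to $e^{-\mathbb H(\cdot,\hat\beta_n)}\pi_2$. A mean that falls outside the parameter set is replaced by a fixed point of that set.
\end{itemize}
Let $\varphi(n)=\mathrm{diag}\big((n\Delta_n)^{-1}{\bf I}_p,\,n^{-1}{\bf I}_q\big)$. The Fisher information is $\mathcal I=\mathrm{diag}(\mathcal I_b,\mathcal I_\sigma)$, where, with all functions evaluated at $\theta_0$,
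$$\mathcal I_b^{j,k}=\int(\partial_{\alpha_j}b)'\,\Xi\,\partial_{\alpha_k}b\;\de\mu,\qquad
\mathcal I_\sigma^{j,k}=\frac12\int\tr\big[\Xi\,(\partial_{\beta_j}\Sigma)\,\Xi\,(\partial_{\beta_k}\Sigma)\big]\de\mu .$$
As in the original theorem, $\mathcal I$ is taken to be positive definite. The next fact is known (Kessler, 1997; Yoshida, 2011), and the Appendix proves it under the present conditions.

\begin{proposition}\label{prop:an}
Both estimators satisfy $\varphi(n)^{-1/2}(\hat\theta_n-\theta_0)\tod N(0,\mathcal I^{-1})$.
\end{proposition}

We shall replace $Y_i(\alpha)$ by
$$Z_i=\sigma_{i-1}(\beta_0)\,\frac{W_{t_i}-W_{t_{i-1}}}{\sqrt{\Delta_n}} .$$
Given the past, $Z_i$ has exactly the law $N(0,\Sigma_{i-1}(\beta_0))$. Also $|X_{i-1}|+|Z_i|\le R_i$.

\begin{lemma}\label{lem:gauss}
{\rm (i)} $\sup_\alpha|Y_i(\alpha)-Z_i|\le\sqrt{\Delta_n}\,R_i$.

{\rm (ii)} If $g(x,z)$ is regular and $\bar g(x)=E\,g(x,\sigma(\beta_0,x)W_1)$, then $\frac1n\sum_{i=1}^ng(X_{i-1},Z_i)\toP\int\bar g\,\de\mu$.
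\end{lemma}

\begin{proof}
For $k\ge2$, the Burkholder--Davis--Gundy and Minkowski inequalities bound the $L^k$ norm of an integral $\int h_t\,\de W_t$ over an interval of length at most $\Delta_n$ by $C_k\sqrt{\Delta_n}\sup_t\|h_t\|_k$. With $\mathcal A_1$ and $\mathcal A_5$ this gives
\begin{equation}\label{eq:inc}
\|X_t-X_{i-1}\|_k\le C_k\sqrt{\Delta_n},\qquad t_{i-1}\le t\le t_i .
\end{equation}

(i) By \eqref{eq:sde},
$$\sqrt{\Delta_n}\,(Y_i(\alpha)-Z_i)=\int_{t_{i-1}}^{t_i}\{b(\alpha_0,X_t)-b_{i-1}(\alpha)\}\de t+\int_{t_{i-1}}^{t_i}\{\sigma(\beta_0,X_t)-\sigma_{i-1}(\beta_0)\}\de W_t .$$
The first integral is bounded by $\Delta_nR_i$, uniformly in $\alpha$, because $b$ has polynomial growth. So is the second, by the bound just recalled, $\mathcal A_1$ and \eqref{eq:inc}.

(ii) The variables $g(X_{i-1},Z_i)-\bar g(X_{i-1})$ are martingale differences bounded in $L^2$, so their average is $O(n^{-1/2})$ in $L^2$. Since $\bar g$ is regular, \eqref{eq:inc} shows that $\frac1n\sum_i\bar g(X_{i-1})$ differs from $\frac1{t_n}\int_0^{t_n}\bar g(X_t)\de t$ by $O(\sqrt{\Delta_n})$ in $L^1$. Now apply $\mathcal A_3$.
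\end{proof}

Differentiating \eqref{eq:H} once, we find
\begin{equation}\label{eq:score}
\varphi(n)^{1/2}\,\partial_\theta\mathbb H_i(\theta)=n^{-1/2}\,s(\theta,X_{i-1},Y_i(\alpha)),
\end{equation}
where $s(\theta,x,y)\in\mathbb R^{p+q}$ has the components
$$s^j=-(\partial_{\alpha_j}b)'\,\Xi\,y\quad(j\le p),\qquad s^{p+k}=\tfrac12\tr\big[(\partial_{\beta_k}\Xi)(yy'-\Sigma)\big]\quad(k\le q).$$
The function $s$ is regular and does not depend on $n$. It is just the score of the normal family $N(b(\alpha,x),\Sigma(\beta,x))$, up to sign, written in terms of the residual $y$.

\begin{lemma}\label{lem:info}
The vectors $s_i=s(\theta_0,X_{i-1},Z_i)$ satisfy $\frac1n\sum_{i=1}^ns_is_i'\toP\mathcal I$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:gauss}(ii), the limit is the $\mu$-integral of $E[ss']$, computed at $\theta_0$ with $y\sim N(0,\Sigma)$. This is the information matrix of the normal family. Explicitly, $E[s^js^k]=(\partial_{\alpha_j}b)'\,\Xi\,\partial_{\alpha_k}b$, and $E[s^js^{p+k}]=0$ because the product is odd in $y$. Finally, $\mathrm{Cov}(y'Uy,y'Vy)=2\tr[U\Sigma V\Sigma]$ for symmetric $U,V$, and $(\partial_{\beta_k}\Xi)\Sigma=-\Xi\,\partial_{\beta_k}\Sigma$. Hence $E[s^{p+j}s^{p+k}]=\frac12\tr[\Xi(\partial_{\beta_j}\Sigma)\Xi(\partial_{\beta_k}\Sigma)]$.
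\end{proof}

\section{The limit law of the test statistics}\label{sec:main}

Following De Gregorio and Iacus (2011), put $p_i(\theta)=\exp\mathbb H_i(\theta)$ and
$$T_{\phi,n}(\theta,\theta_0)=2\sum_{i=1}^n\phi\left(\frac{p_i(\theta)}{p_i(\theta_0)}\right).$$
They take $\phi$ convex and $C^2$ on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. We need only that $\phi:(0,\infty)\to\mathbb R$ is measurable and that
\begin{equation}\label{eq:phi}
\phi(1)=0,\qquad\lim_{x\to1}\frac{\phi(x)}{(x-1)^2}=\frac12 ,
\end{equation}
which their conditions imply.

\begin{theorem}\label{thm:main}
Assume $H_0$, $\mathcal A_1$--$\mathcal A_7$ and \eqref{eq:phi}. Let $\hat\theta_n$ be any $\Theta$-valued estimator such that $u_n:=\varphi(n)^{-1/2}(\hat\theta_n-\theta_0)=O_P(1)$. Then
\begin{equation}\label{eq:wald}
T_{\phi,n}(\hat\theta_n,\theta_0)=u_n'\,\mathcal I\,u_n+o_P(1).
\end{equation}
In particular, for the quasi-maximum likelihood estimator and for the Bayes type estimator,
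$$T_{\phi,n}(\hat\theta_n,\theta_0)\tod\chi^2_{p+q}.$$
\end{theorem}

\begin{proof}
By \eqref{eq:phi} we can write $2\phi(e^t)=t^2\psi(t)$, where $\psi(0)=1$ and $\psi$ is continuous at $0$. Since $\varepsilon_n:=|\hat\theta_n-\theta_0|+\sqrt{\Delta_n}\toP0$, we may work on the event that the segment $\theta^r=(\alpha^r,\beta^r)=\theta_0+r(\hat\theta_n-\theta_0)$, $0\le r\le1$, lies in $\Theta$. Integrating \eqref{eq:score} along it gives
$$\ell_i:=\mathbb H_i(\hat\theta_n)-\mathbb H_i(\theta_0)=\frac{u_n'v_i}{\sqrt n},\qquad v_i=\int_0^1s(\theta^r,X_{i-1},Y_i(\alpha^r))\,\de r .$$
We thus have the exact identity
\begin{equation}\label{eq:exact}
T_{\phi,n}(\hat\theta_n,\theta_0)=\sum_{i=1}^n\ell_i^2\,\psi(\ell_i)=u_n'\left(\frac1n\sum_{i=1}^n\psi(\ell_i)\,v_iv_i'\right)u_n .
\end{equation}
The regularity of $s$ and Lemma \ref{lem:gauss}(i) yield
$$|v_i|+|s_i|\le R_i,\qquad|v_i-s_i|\le\varepsilon_nR_i .$$
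These bounds hold path by path, so the dependence of $\hat\theta_n$ on the whole sample does not matter. By the first bound and \eqref{eq:R}, $\max_i|\ell_i|=O_P(n^{-1/4})$, and hence $\max_i|\psi(\ell_i)-1|\toP0$. Using both bounds and \eqref{eq:R} again,
$$\left|\frac1n\sum_{i=1}^n\big\{\psi(\ell_i)\,v_iv_i'-s_is_i'\big\}\right|\le\Big(\max_i|\psi(\ell_i)-1|+\varepsilon_n\Big)\,\frac1n\sum_{i=1}^nR_i\toP0 .$$
By Lemma \ref{lem:info}, the matrix in \eqref{eq:exact} tends to $\mathcal I$ in probability. This proves \eqref{eq:wald}. For the two estimators, $\mathcal I^{1/2}u_n\tod N(0,{\bf I}_{p+q})$ by Proposition \ref{prop:an}, and the chi-squared limit follows.
\end{proof}

\section{Extension to other statistics and to contiguous alternatives}\label{sec:ext}

Condition \eqref{eq:phi} is preserved when $\phi(x)$ is replaced by $\phi(1/x)$. So Theorem \ref{thm:main} also holds with $p_i=\exp(-\mathbb H_i)$, which is the Euler transition density up to a constant factor.

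Convexity was not used. The choice $\phi(x)=\frac12(\log x)^2$ gives the statistic of De Gregorio and Iacus (2019) for the contrast \eqref{eq:H}, now in any dimension. The non-convex function $((x-1)/(x+1))^2$, which appears in the simulations of the 2011 paper, is covered after multiplication by $2$.

The error in \eqref{eq:wald} remains $o_P(1)$ under any sequence of laws of the sample that is contiguous to the null sequence. Suppose that the alternatives $\theta_0+\varphi(n)^{1/2}h$ are contiguous and that $u_n\tod N(h,\mathcal I^{-1})$ under them. Then \eqref{eq:wald} shows that $T_{\phi,n}$ tends to the noncentral law $\chi^2_{p+q}(h'\mathcal Ih)$. This recovers the power approximation in Theorem 4.3 of De Gregorio and Iacus (2011), which rests on the same two properties of the alternatives. We do not prove those properties here; for contiguity, see Gobet (2002) and Nguyen (2026).

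\section{Appendix}

We prove Proposition \ref{prop:an}, using Lemmas \ref{lem:gauss} and \ref{lem:info}, whose proofs did not depend on it. The plan is the usual one. As in Kessler (1997) and Yoshida (2011), $\beta$ is treated before $\alpha$, and posterior means are handled by Laplace's method (Ibragimov and Has'minskii, 1981). We use three standard results.
\begin{itemize}
\item \emph{Burkholder's inequality.} Martingale differences $d_i$ satisfy $\|\sum_id_i\|_k^2\le C_k\sum_i\|d_i\|_k^2$ for $k\ge2$.
\item \emph{Kolmogorov's chaining bound} (van der Vaart and Wellner, 1996, Corollary 2.2.5). If a continuous random field $S$ on $\Theta$ satisfies $\|S(\theta)-S(\bar\theta)\|_k\le C|\theta-\bar\theta|$ for some $k>p+q$, then $\|\sup_\theta|S(\theta)-S(\theta_0)|\|_k$ is bounded in terms of $C$, $k$ and $\Theta$.
\item \emph{The martingale central limit theorem} (McLeish, 1974, Theorem 2.3). If a real martingale difference array satisfies $E\max_id_{n,i}^2\to0$ and $\sum_id_{n,i}^2\toP v$ for a constant $v>0$, then $\sum_id_{n,i}\tod N(0,v)$.
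\end{itemize}
From now on $Y_i=Y_i(\alpha_0)$.

\begin{lemma}\label{lem:unif}
Let $f(\theta,x)$ be real and regular. Let $\eta_i$ be a fixed entry of $Y_i$ or of $Y_iY_i'-\Sigma_{i-1}(\beta_0)$, and let $\zeta_i$ be the same expression with $Z_i$ in place of $Y_i$. Then
\begin{itemize}
\item[\rm (a)] $\sup_\theta\big|\frac1n\sum_if_{i-1}(\theta)-\int f(\theta,\cdot)\,\de\mu\big|\toP0$;
\item[\rm (b)] $\sup_\theta\big|n^{-1/2}\sum_if_{i-1}(\theta)\eta_i\big|=O_P(1)$;
\item[\rm (c)] $n^{-1/2}\sum_if_{i-1}(\theta_0)(\eta_i-\zeta_i)\toP0$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), Lemma \ref{lem:gauss}(ii) gives convergence for each $\theta$. It is uniform because $\Theta$ is compact and both terms are Lipschitz in $\theta$, with constants $O_P(1)$.

Next write $Y_i=D_i+M_i$, where $M_i=\Delta_n^{-1/2}\int_{t_{i-1}}^{t_i}\sigma(\beta_0,X_t)\de W_t$. Then $|D_i|\le\Delta_nR_i$ by $\mathcal A_1$ and \eqref{eq:inc}. Also $|M_i|\le R_i$, $E_{i-1}M_i=0$ and
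$$E_{i-1}[M_iM_i']-\Sigma_{i-1}(\beta_0)=\frac1{\Delta_n}\int_{t_{i-1}}^{t_i}E_{i-1}\big[\Sigma(\beta_0,X_t)-\Sigma_{i-1}(\beta_0)\big]\de t .$$
By It\^o's formula for $\Sigma(\beta_0,X_t)$, with $\mathcal A_5$ and $\mathcal A_6$, the integrand is $O(\Delta_n)$ in every $L^k$. Hence $|E_{i-1}\eta_i|\le\Delta_nR_i$. In (b) and (c) we may therefore replace $\eta_i$ by $\bar\eta_i=\eta_i-E_{i-1}\eta_i$, at a cost $O_P(\sqrt n\,\Delta_n)=o_P(1)$ uniformly in $\theta$.

Put $S_n(\theta)=n^{-1/2}\sum_if_{i-1}(\theta)\bar\eta_i$. Burkholder's inequality gives $\|S_n(\theta_0)\|_k\le C_k$ and $\|S_n(\theta)-S_n(\bar\theta)\|_k\le C_k|\theta-\bar\theta|$, so the chaining bound proves (b). By Lemma \ref{lem:gauss}(i), the martingale differences $f_{i-1}(\theta_0)(\bar\eta_i-\zeta_i)$ are $O(\sqrt{\Delta_n})$ in $L^2$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:lap}
Let $\tau_0$ be an interior point of a compact subset $K$ of a Euclidean space. Let $L_n$ (random) and $L$ (nonrandom) be continuous on $K$ and $C^2$ on a fixed ball around $\tau_0$, and let $a_n\to\infty$. Assume that
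\begin{itemize}
\item in probability, $L_n\to L$ uniformly on $K$ and $\partial^2L_n\to\partial^2L$ uniformly on the ball;
\item $\tau_0$ is the only minimizer of $L$, and $J=\partial^2L(\tau_0)$ is positive definite;
\item $\gamma_n:=\sqrt{a_n}\,\partial L_n(\tau_0)=O_P(1)$.
\end{itemize}
Let $\tau_n$ be a minimizer of $L_n$, or the mean of the density on $K$ proportional to $e^{-a_nL_n}\pi$, where $\pi$ is a bounded density, continuous and positive at $\tau_0$. Then $\sqrt{a_n}(\tau_n-\tau_0)=-J^{-1}\gamma_n+o_P(1)$.
\end{lemma}

\begin{proof}
There is $c>0$ such that, with probability tending to one,
$$L_n(\tau)-L_n(\tau_0)-\partial L_n(\tau_0)'(\tau-\tau_0)\ge c|\tau-\tau_0|^2\qquad\text{for all }\tau\in K.$$
On a small ball around $\tau_0$ this follows from Taylor's formula. Outside that ball, the left side converges uniformly to $L(\tau)-L(\tau_0)$, which is bounded away from zero.

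Put $Q_n(w)=a_n\{L_n(\tau_0+w/\sqrt{a_n})-L_n(\tau_0)\}$ for $w\in\sqrt{a_n}(K-\tau_0)$, and $Q_n^*(w)=\gamma_n'w+\frac12w'Jw$. The inequality above says that $Q_n(w)\ge\gamma_n'w+c|w|^2$. Taylor's formula also gives $Q_n-Q_n^*\toP0$ uniformly on bounded sets. Let $w_n=\sqrt{a_n}(\tau_n-\tau_0)$ and $w_n^*=-J^{-1}\gamma_n$.

If $\tau_n$ is a minimizer, then $Q_n(w_n)\le0$, so $|w_n|\le|\gamma_n|/c$. From $Q_n(w_n)\le Q_n(w_n^*)$ we then obtain
$$\tfrac12(w_n-w_n^*)'J(w_n-w_n^*)=Q_n^*(w_n)-Q_n^*(w_n^*)\le o_P(1).$$

If $\tau_n$ is the mean, then
$$w_n=\frac{\int w\,e^{-Q_n(w)}\pi(\tau_0+w/\sqrt{a_n})\,\de w}{\int e^{-Q_n(w)}\pi(\tau_0+w/\sqrt{a_n})\,\de w}.$$
When $|\gamma_n|\le M$, both integrands are dominated by $C(1+|w|)e^{M|w|-c|w|^2}$. Since $\gamma_n=O_P(1)$, the two integrals differ by $o_P(1)$ from the Gaussian integrals $\pi(\tau_0)\int we^{-Q_n^*}\de w$ and $\pi(\tau_0)\int e^{-Q_n^*}\de w$. The ratio of these is $w_n^*$, and the second is at least $\pi(\tau_0)\int e^{-w'Jw/2}\de w>0$.
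\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:an}]
Let $\xi_n=(\xi_n^\alpha,\xi_n^\beta)=n^{-1/2}\sum_is_i$. We have $E_{i-1}s_i=0$ and $|s_i|\le R_i$. By \eqref{eq:R} and Lemma \ref{lem:info}, the martingale central limit theorem applies to each nonzero linear combination of the components. Thus $\xi_n\tod N(0,\mathcal I)$, and it suffices to show that
\begin{equation}\label{eq:lin}
\varphi(n)^{-1/2}(\hat\theta_n-\theta_0)=-\mathcal I^{-1}\xi_n+o_P(1).
\end{equation}

Put $B(\alpha,x)=b(\alpha,x)-b(\alpha_0,x)$, so that $Y_i(\alpha)=Y_i-\sqrt{\Delta_n}B_{i-1}(\alpha)$. Then $\mathbb H(\theta)=nF_n(\beta)+n\Delta_nG_n(\alpha,\beta)$, where
\begin{align*}
F_n(\beta)&=\frac1{2n}\sum_{i=1}^n\Big\{\log\det\Sigma_{i-1}(\beta)+\tr\big[\Xi_{i-1}(\beta)Y_iY_i'\big]\Big\},\\
G_n(\alpha,\beta)&=\frac1{2n}\sum_{i=1}^n(B'\Xi B)_{i-1}(\theta)-\frac1{n\sqrt{\Delta_n}}\sum_{i=1}^n(B'\Xi)_{i-1}(\theta)\,Y_i .
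\end{align*}
Write $\Sigma^0=\Sigma(\beta_0,\cdot)$. By Lemma \ref{lem:unif}(a),(b) and $n\Delta_n\to\infty$, these functions converge uniformly in probability, together with their first two derivatives, to
$$F(\beta)=\frac12\int\big\{\log\det\Sigma+\tr[\Xi\Sigma^0]\big\}\de\mu,\qquad G(\alpha,\beta)=\frac12\int B'\Xi B\,\de\mu .$$
We have $F(\beta)-F(\beta_0)=\frac12\int\sum_l(\lambda_l-1-\log\lambda_l)\de\mu$, where the $\lambda_l>0$ are the eigenvalues of $\Xi^{1/2}\Sigma^0\Xi^{1/2}$. So $\mathcal A_4$ makes $\beta_0$ the only minimizer of $F$, and likewise $\alpha_0$ the only minimizer of $G(\cdot,\beta_0)$. Since $\partial_{\beta_k}F=\frac12\int\tr[(\partial_{\beta_k}\Xi)(\Sigma^0-\Sigma)]\de\mu$ and $B(\alpha_0,\cdot)=0$, the Hessians at these points are $\mathcal I_\sigma$ and $\mathcal I_b$.

Apply Lemma \ref{lem:lap} with $a_n=n$, $L=F$ and $L_n=F_n+\Delta_nG_n(\alpha,\cdot)$. Here $\alpha=\hat\alpha_n$ for the quasi-maximum likelihood estimator and $\alpha=\alpha^*$ for the Bayes type estimator. The function $G_n$ and its first two derivatives are uniformly $O_P(1)$, so the convergence hypothesis holds. By Lemma \ref{lem:unif}(c),
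$$\gamma_n=\sqrt n\,\partial_\beta F_n(\beta_0)+O_P(\sqrt n\,\Delta_n)=\xi_n^\beta+o_P(1).$$
Hence $\sqrt n(\hat\beta_n-\beta_0)=-\mathcal I_\sigma^{-1}\xi_n^\beta+o_P(1)$, and in particular $\hat\beta_n\toP\beta_0$.

Apply Lemma \ref{lem:lap} again, with $a_n=n\Delta_n$, $L=G(\cdot,\beta_0)$ and $L_n=G_n(\cdot,\hat\beta_n)$. Now $\gamma_n$ is the value at $\hat\beta_n$ of the map
$$\beta\mapsto-\frac1{\sqrt n}\sum_{i=1}^n\partial_\alpha b_{i-1}(\alpha_0)'\,\Xi_{i-1}(\beta)\,Y_i .$$
Its derivative is uniformly $O_P(1)$ by Lemma \ref{lem:unif}(b), and its value at $\beta_0$ is $\xi_n^\alpha+o_P(1)$ by Lemma \ref{lem:unif}(c). So $\gamma_n=\xi_n^\alpha+o_P(1)$, and $\sqrt{n\Delta_n}(\hat\alpha_n-\alpha_0)=-\mathcal I_b^{-1}\xi_n^\alpha+o_P(1)$. This proves \eqref{eq:lin}.
\end{proof}

\end{document}
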